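# Efficient simultaneous confidence bands in a semiparametric model for cluster data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Fan and Sun (2009) introduced a varying-coefficient model with random effects for cluster data, and found the limit law of the maximum deviation of a local least squares estimator. In this paper the same law is established for a new estimator with the same leading bias and the smallest possible variance. The variance is determined by the Fisher information of a cluster, and it is attained without knowing the distribution of the random effects or of the errors. For non-normal errors it is strictly smaller than the variance obtained by weighting with the true covariance matrix. A lower bound shows that the resulting confidence band cannot be narrowed by any constant factor, even when both distributions are known. The limit law needs two moments of the noise instead of four. It holds for bandwidths $n^{-\rho}$ with $1/5\le\rho<1$ instead of $1/5\le\rho<1/3$, and it allows unbounded cluster sizes.

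*Key words and phrases.* Varying-coefficient models, cluster effect, adaptive estimation, maximum deviation, information bound.

## 1. Introduction

**1.1. Preamble.** Let $y_{ij}$ be the response of unit $j=1,\dots,n_i$ in cluster $i=1,\dots,m$, and let $n=\sum_i n_i$. Zhang, Fan and Sun [20] proposed the model

$$y_{ij}=X_{ij}^T\Big\{\boldsymbol\alpha_0(U_{ij})+\sum_{k=1}^q\boldsymbol\alpha_k(U_{ij})z_{ik}+\mathbf e_i\Big\}+Z_i^T\boldsymbol\beta(U_{ij})+\varepsilon_{ij}.$$

Here $X_{ij}\in\mathbb R^p$ and $U_{ij}$ are individual-level covariates, $Z_i=(z_{i1},\dots,z_{iq})^T$ is a cluster-level covariate, $\mathbf e_i$ is a random effect with covariance matrix $\Sigma$, and $\varepsilon_{ij}$ is an error with variance $\sigma^2$. Put $\Gamma_{ij}=(X_{ij}^T,Z_i^T\otimes X_{ij}^T,Z_i^T)^T$ and $\theta=(\boldsymbol\alpha_0^T,\dots,\boldsymbol\alpha_q^T,\boldsymbol\beta^T)^T$, both of dimension $s=(q+1)p+q$. The model becomes

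$$y_{ij}=\Gamma_{ij}^T\theta(U_{ij})+r_{ij},\qquad r_{ij}=X_{ij}^T\mathbf e_i+\varepsilon_{ij}.\tag{1.1}$$

Inference in [20] rests on its Theorem 6, a Gumbel limit for the maximum deviation of the local linear estimator, in the line of Bickel and Rosenblatt [3] and Fan and Zhang [10]. That theorem assumes bounded cluster sizes, fourth moments and a bandwidth $h=n^{-\rho}$ with $1/5\le\rho<1/3$.

Assumptions of this kind have since been relaxed in related models. Chernozhukov, Chetverikov and Kato [7] give Gaussian approximations under weak bandwidth conditions. Shimizu [17] treats kernel regression with growing clusters. Cai and Hu [4] construct bands for the mean of sparse or dense functional data. These results enlarge the range of validity of least squares inference, but they do not make it efficient.

Efficiency has mostly been studied at a single point. Wang [18] showed how the within-cluster covariance can reduce the variance of a kernel estimator, and Chen, Fan and Jin [5] obtained linear minimax efficiency. Lin and Carroll [13] work with a cluster likelihood of specified form. For independent observations, adaptation to an unknown error law was studied by Linton and Xiao [14], Chen, Wang and Yao [6] and Young, Shah and Samworth [19]. The last paper is the closest to ours in method. To our knowledge, neither adaptation to the unknown laws of $\mathbf e_i$ and $\varepsilon_{ij}$ nor the smallest width of a band has been established for (1.1).

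**1.2. A motivating example.** Take the covariate laws and variances of the simulation in [20]: $X\sim N(0,I_3)$, $Z\sim N(0,I_2)$, $U$ uniform and independent of $X$, $\Sigma=I_3/4$ and $\sigma^2=1/4$. Let the errors be Laplace, and let all clusters have size $k$.

In units of $\int K^2/(nh)$, where $K$ is the kernel, the estimator of a component of $\boldsymbol\alpha_0$ in [20] has asymptotic variance $3/2$ for every $k$. Weighting with the true covariance gives a variance that decreases to $1/4$ as $k$ grows. The variance of the estimator proposed below decreases to $1/8$. For large $k$ its band is therefore narrower than that of [20] by a factor close to $\sqrt{12}$. We shall prove that no further constant factor can be gained.

Section 2 defines the estimator. Section 3 states its limit laws and the matching lower bounds. Section 4 derives bands and tests. Conditions and proofs are collected in the Appendix.

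## 2. Estimation procedure

Let $U$ take values in $[0,1]$, and fix $0<a<b<1$. Write $K_h(\cdot)=K(\cdot/h)/h$, $\nu_0=\int K^2$ and $\mu_2=\int t^2K(t)\,dt$. The symbol $*$ denotes convolution and $|\cdot|$ the Euclidean norm. Set

$$\lambda=\exp\{(\log n)^{1/2}\},\qquad h_0=1/\lceil\lambda/h\rceil,\qquad h_1=\lambda h,\qquad N=\lceil\log n\rceil .$$

The factor $\lambda$ grows faster than every power of $\log n$ and more slowly than every power of $n$.

**2.1. A pilot estimator.** A cluster with at most $2N$ units forms one *block*. Larger clusters are cut, in a fixed way, into blocks with between $N$ and $2N$ units. Independent fair coins assign the blocks to two halves $\mathcal H_1$ and $\mathcal H_2$.

Divide $[0,1]$ into intervals $I_t$ of length $h_0$, and put $y^\sharp_{ij}=|\Gamma_{ij}|(|\Gamma_{ij}|+|y_{ij}|)$. For $l=1,2$, let $\tilde\theta_l$ minimize

$$\sum_{(i,j)\in\mathcal H_l}\{y_{ij}-\Gamma_{ij}^T\vartheta(U_{ij})\}^2\,1\{y^\sharp_{ij}\le(nh_1)^{1/2}\}$$

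over functions $\vartheta$ that are linear on each $I_t$. The pilot estimator is $\tilde\theta=(\tilde\theta_1+\tilde\theta_2)/2$.

**2.2. Estimation of functional coefficients.** We correct the pilot by one step of a method of moments with a growing number of moments, an idea used in linear regression by Newey [15]. Trigonometric functions were used for score estimation by Beran [2], and the exchange of the two halves follows Schick [16].

A *test function of order $k$* is a function of $\mathbf w=(z,x_1,\dots,x_k,r_1,\dots,r_k)$ of the form

$$\phi(\mathbf w)=1\{\max(|z|,|x_1|,\dots,|x_k|)\le R\}\cos(\boldsymbol\tau^T\mathbf w+\varphi),$$

where $R$ is a positive integer, $\boldsymbol\tau$ has rational entries and $\varphi\in\{0,\pi/2\}$. Write $\dot\phi=\partial\phi/\partial r_1$. Fix an enumeration $\phi_1,\phi_2,\dots$ of the test functions of all orders, with parameters $(k_d,R_d,\boldsymbol\tau_d)$. Let $D$ be the largest integer not exceeding $\log n$ such that $k_d+R_d+|\boldsymbol\tau_d|\le\log n$ for all $d\le D$.

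For a function $\vartheta$, define $\Phi_{ij}[\vartheta]\in\mathbb R^D$ as follows. Its $d$th entry is zero if $n_i<k_d$. Otherwise it is $\phi_d$ evaluated at $Z_i$ and at the covariates $X$ and residuals $y-\Gamma^T\vartheta(U)$ of $k_d$ units: first $(i,j)$, and then the first $k_d-1$ other units of its block. Define $\dot\Phi_{ij}[\vartheta]$ in the same way from the $\dot\phi_d$.

These moments do not have mean zero, and because of the random effect their means depend on $X_{ij}$. Let $\mathcal B_d$ be the convex hull of the functions

$$x\mapsto1\{|x|\le R_d\}\cos(\boldsymbol\omega^Tx+\varphi),\qquad|\boldsymbol\omega|\le n,\quad0\le\varphi\le2\pi.\tag{2.1}$$

Let the $d$th component of $\hat\chi_l$ be a least squares fit, in the class $\mathcal B_d$, of the $d$th entry of $\Phi_{ij}[\tilde\theta_l]$ on $X_{ij}$ over $(i,j)\in\mathcal H_l$. For $(i,j)\in\mathcal H_1$ put

$$\hat\Psi_{ij}=\Phi_{ij}[\tilde\theta_2]-\hat\chi_2(X_{ij})+\zeta_{ij}/\log n,\qquad\hat G_{ij}=\dot\Phi_{ij}[\tilde\theta_2]\Gamma_{ij}^T,$$

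and use $\tilde\theta_1,\hat\chi_1$ for $(i,j)\in\mathcal H_2$. The $\zeta_{ij}$ are drawn independently and uniformly from $\{-1,1\}^D$. They prevent degeneracy, for instance when the errors are discrete. For $u\in[a,b]$ let

$$\hat A(u)=\frac1n\sum_{i,j}K_h(U_{ij}-u)\hat G_{ij},\qquad\hat V(u)=\frac1n\sum_{i,j}K_h(U_{ij}-u)\hat\Psi_{ij}\hat\Psi_{ij}^T,$$

$$\hat Q(u)=\frac1n\sum_{i,j}(K_h-K_{h_1})(U_{ij}-u)\hat\Psi_{ij},\qquad\hat F=\hat A^T\hat V^{-1}\hat A .$$

The proposed estimator is

$$\hat\theta=K_h*\tilde\theta+\hat F^{-1}\hat A^T\hat V^{-1}\hat Q.\tag{2.2}$$

The inverses exist with probability tending to one. Otherwise the definitions are arbitrary.

Subtracting an average over a wider window is the "outrigger" device of [19]. When the design has only one derivative in $u$, it leaves a drift of order $h_1$, which is too large at $h=n^{-1/5}$. The fit $\hat\chi_l$ removes this difficulty. The conditional mean of a trigonometric moment is a mixture of sinusoids in $x$, a class of the kind studied by Barron [1]. It can be estimated at nearly the rate $n^{-1/4}$ in every dimension, and only the product of the two errors remains.

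## 3. Asymptotic properties

Let $h=n^{-\rho}$ and $\gamma=(1-\rho)/(2\rho)\in(0,2]$. Let $\Theta_n$ consist of the continuous functions $\theta:[0,1]\to\mathbb R^s$ that are bounded by $\log n$ and that, on every interval $I$, lie within $|I|^\gamma\log n$ of a linear function. For large $n$ it contains any given Hölder ball of order $\gamma$, and in particular any given twice continuously differentiable function. All limits in Theorems 1–3 are uniform over $\Theta_n$.

As in Theorem 6 of [20], we first separate the smoothing bias from the random error. Put $\theta_h=K_h*\theta$. For twice continuously differentiable $\theta$ we have $\theta_h=\theta+h^2\mu_2\ddot\theta/2+o(h^2)$, which is the bias in [20].

With very large clusters, the sampled random effects also shift the curves by a constant. Let $\tilde Z_i=(1,Z_i^T)^T$, let $\mathbf B_n$ minimize $\sum_in_i|\mathbf e_i-\mathbf B\tilde Z_i|^2$, and put

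$$\boldsymbol\delta_n=(\operatorname{vec}(\mathbf B_n)^T,\mathbf 0_{1\times q})^T.$$

This vector does not depend on $u$ and vanishes in the coordinates of $\boldsymbol\beta$. Section 4 shows that it can be dropped for bounded or moderately growing clusters.

Fix a nonzero $\ell\in\mathbb R^s$, for example a coordinate vector, and define

$$\widehat{\rm se}(u)^2=\frac{\nu_0\,\ell^T\hat F(u)^{-1}\ell}{nh},\qquad\mathcal T_n(u)=\frac{\ell^T\{\hat\theta(u)-\theta_h(u)-\boldsymbol\delta_n\}}{\widehat{\rm se}(u)}.$$

**Theorem 1.** *Under conditions (1)–(5) in the Appendix, $\mathcal T_n(u)\to N(0,1)$ in distribution for every $u\in[a,b]$.*

**Theorem 2.** *Under conditions (1)–(5), which allow every $1/5\le\rho<1$, we have for all $x$*

$$P\Big\{L_n\Big(\sup_{u\in[a,b]}|\mathcal T_n(u)|-\omega_n\Big)<x\Big\}\to\exp(-2e^{-x}),$$

*where*

$$L_n=\Big(2\log\frac{b-a}h\Big)^{1/2},\qquad\omega_n=L_n+\frac1{L_n}\log\Big\{\frac1{2\pi}\Big(\frac{\int\dot K^2}{\nu_0}\Big)^{1/2}\Big\}.$$

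In [20] the argument of the last logarithm is printed as $(4\nu_0\pi)^{-1}\int\dot K^2$. We use the constant given by Lemma 7(iii) below.

To describe the variance, consider a generic cluster of size $k$, with $\mathbf x=(X_1,\dots,X_k)^T$ and $\mathbf r=\mathbf x\mathbf e+\boldsymbol\varepsilon$. Let $S_k^L$ be the first component of $(\sigma^2I_k+\mathbf x\Sigma\mathbf x^T)^{-1}\mathbf r$. If $\varepsilon$ has a density $g$ with finite Fisher information $I_g$, which is condition (6), let

$$S_k=-\frac{\partial}{\partial r_1}\log\int\prod_{j=1}^kg(r_j-X_j^Te)\,dP_{\mathbf e}(e).$$

Define

$$J_k(u)=E(S_k^2\,\Gamma_1\Gamma_1^T\mid U_1=u),\qquad\bar J(u)=\frac1n\sum_in_iJ_{n_i}(u),$$

and define $J_k^L$ and $\bar J^L$ in the same way from $S_k^L$. Finally, let

$$\Omega(u)=E(\Gamma\Gamma^T\mid U=u),\quad\Xi(u)=E(X^T\Sigma X\,\Gamma\Gamma^T\mid U=u),\quad J^W=\Omega(\sigma^2\Omega+\Xi)^{-1}\Omega.$$

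With $f$ the density of $U$, the asymptotic covariance matrices in Theorems 1 and 2 of [20] are blocks of $\nu_0\{nhf(u)J^W(u)\}^{-1}$. Replacing $J^W$ by $\bar J^L$ gives the analogue for (1.1) of the covariance-weighted variance in [5, 18]. Put

$${\rm se}_n(u)^2=\frac{\nu_0\,\ell^T\bar J(u)^{-1}\ell}{nhf(u)}.$$

**Theorem 3.** *Assume conditions (1)–(5). The following statements hold uniformly on $[a,b]$, with inequalities in the semidefinite order.*

*(i) $\hat F\ge f\bar J^L-o_P(1)I_s$ and $\bar J^L\ge J^W$.*

*(ii) Under condition (6), $\hat F-f\bar J=o_P(1)$ and $\bar J\ge\bar J^L$. In particular, $\widehat{\rm se}/{\rm se}_n\to1$ in probability.*

*(iii) Under condition (6), if $\varepsilon$ is not normal, then $\bar J\ge\bar J^L+cI_s$ for some $c>0$ that does not depend on the cluster sizes.*

The next theorem shows that ${\rm se}_n$ cannot be improved.

**Theorem 4.** *Assume conditions (1)–(6). Let $\check\theta_n(\cdot)$ be any real-valued estimator. It may be randomized and may depend on the laws of $(X,U)$, $Z$, $\mathbf e$ and $\varepsilon$.*

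*(i) For every $0<\epsilon<1$,*

$$\inf_{\theta\in\Theta_n}P_\theta\Big\{\sup_{u\in[a,b]}\frac{|\check\theta_n(u)-\ell^T\theta_h(u)|}{{\rm se}_n(u)}\le(1-\epsilon)L_n\Big\}\to0.$$

*(ii) Fix $u\in[a,b]$. If $\{\check\theta_n(u)-\ell^T\theta_h(u)\}/t_n\to N(0,1)$ uniformly over $\Theta_n$ for constants $t_n>0$, then $\liminf t_n/{\rm se}_n(u)\ge1$.*

**Remark.** Theorems 1, 2 and 3(i) do not require an error density. Our assumptions on the noise, the cluster sizes and the bandwidth are weaker than those of [20], but our design assumptions are not. We impose smoothness on the whole support of $U$ and use a continuous kernel. We also replace differentiability of $f$ and $\Omega$ by a Lipschitz condition on the density of $U$ given $X$, which excludes taking $U$ as a component of $X$. The results are asymptotic, and we make no claim about the tuning constants in small samples.

## 4. Confidence bands and hypothesis test

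**4.1. Estimation for bias and variance.** The variance is estimated by $\widehat{\rm se}^2$, so $\sigma^2$ and $\Sigma$ need not be estimated. With $h_*=n^{-1/7}$, we estimate the bias by

$$\widehat{\rm bias}(u)=\frac{\mu_2h^2}{2h_*^2}\,\ell^T\{\tilde\theta(u+h_*)-2\tilde\theta(u)+\tilde\theta(u-h_*)\}.$$

**4.2. Confidence bands and hypothesis testing.**

**Theorem 5.** *Assume conditions (1)–(5) and one of the following:*

*(a) $\ell^T\theta$ involves only $\boldsymbol\beta$;*

*(b) $h\sum_in_i^2/n=O(n^{-c})$ for some $c>0$;*

*(c) condition (6) holds and $h\log n\sum_in_i^2/n\to0$.*

*Then Theorems 1 and 2 hold with $\boldsymbol\delta_n$ deleted. If $\theta$ is a fixed function with three continuous derivatives, they also hold for $\{\ell^T\hat\theta-\ell^T\theta-\widehat{\rm bias}\}/\widehat{\rm se}$.*

Case (b) includes bounded clusters. Let $c_\alpha=-\log\{-\tfrac12\log(1-\alpha)\}$. Under the assumptions of Theorem 5, the band

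$$\ell^T\hat\theta(u)\pm(\omega_n+c_\alpha/L_n)\,\widehat{\rm se}(u),\qquad u\in[a,b],\tag{4.1}$$

covers $\ell^T\theta_h$ with probability tending to $1-\alpha$, uniformly over $\Theta_n$. For three times continuously differentiable $\theta$, subtracting $\widehat{\rm bias}$ gives a band for $\ell^T\theta$.

Under condition (6), the half-width of (4.1) is $\{1+o_P(1)\}L_n{\rm se}_n(u)$. Apply Theorem 4(i) to the midpoint of any band for $\ell^T\theta_h$ with half-width at most $(1-\epsilon)L_n{\rm se}_n(u)$. The smallest coverage probability of that band over $\Theta_n$ tends to zero. Thus (4.1) is optimal to first order.

To test whether $\ell^T\theta$ is constant, let $\hat C$ be the average of $\ell^TK_{h_1}*\tilde\theta$ over $[a,b]$, and reject when $\hat C$ leaves (4.1) at some $u$. Under the null hypothesis, Lemma 2 shows that the difference between $\hat C$ and $\ell^T(\theta_h+\boldsymbol\delta_n)$ is negligible in Theorem 2. The test therefore has asymptotic level $\alpha$ under conditions (1)–(5) alone.

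## Appendix

We use the following conditions. None of the laws depends on $n$.

1. The families $\{(X_{ij},U_{ij})\}$, $\{Z_i\}$, $\{\mathbf e_i\}$ and $\{\varepsilon_{ij}\}$ are independent, and each is i.i.d. Moreover $E\mathbf e=0$, $E|\mathbf e|^2<\infty$, $E\varepsilon=0$ and $0<\sigma^2<\infty$.
2. Given $X$, the variable $U$ has a density $f(\cdot|X)$ on $[0,1]$ with $E\{f(u|X)-f(v|X)\}^2\le C(u-v)^2$. The marginal density $f(u)=Ef(u|X)$ is positive on $[0,1]$.
3. $E|Z|^4<\infty$, $\sup_uE(|X|^4\mid U=u)<\infty$, and $\Omega(u)$ is positive definite for every $u\in[0,1]$.
4. $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$, and $h=n^{-\rho}$ with $1/5\le\rho<1$.
5. The cluster sizes are nonrandom and $\max_in_i\le n^{1-\kappa}$ for some $\kappa>0$.
6. $\varepsilon$ has an absolutely continuous density $g$, and $I_g=E\psi(\varepsilon)^2<\infty$, where $\psi=-\dot g/g$.

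To prove uniformity, we work along an arbitrary sequence $\theta=\theta_n\in\Theta_n$. Positive constants $c$ and $C$ may change from line to line. We write $a_n\preceq b_n$ if $P(a_n\le b_n\log^Cn)\to1$ for some $C$. When $a_n$ depends on $u$ or on an index, the bound is meant to hold for all values simultaneously. Put $\eta_n=(nh)^{-1/2}=h^\gamma$, and let $\|\cdot\|_2$ be the $L^2$ norm under the law of $X$.

Since $\int f(v|X)\,dv=1$, condition (2) gives $\|f(u|\cdot)\|_2\le C$. Hence, for any function $\xi$,

$$|E\xi(X)f(u|X)|\le C\|\xi\|_2,\qquad|E\xi(X)\{f(u|X)-f(v|X)\}|\le C|u-v|\,\|\xi\|_2.\tag{A.1}$$

In particular $f$ and $\Omega$ are Lipschitz, $f\ge c$ and $\Omega\ge cI_s$.

Let $\mathcal C$ be the $\sigma$-field generated by all $(Z_i,\mathbf e_i)$. Since $\sum_in_i^2/n^2\le n^{-\kappa}$, Chebyshev's inequality shows that $n^{-1}\sum_in_i\tilde Z_i\tilde Z_i^T$ converges in probability to $E\tilde Z\tilde Z^T$. This matrix is positive definite by condition (3). The same inequality gives

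$$|\boldsymbol\delta_n|=O_P\Big\{n^{-1}\Big(\sum_in_i^2\Big)^{1/2}\Big\}.\tag{A.2}$$

The matrix $\Omega_n(v)=n^{-1}\sum_{i,j}E(\Gamma_{ij}\Gamma_{ij}^T\mid\mathcal C,U_{ij}=v)$ is linear in $n^{-1}\sum_in_i\tilde Z_i\tilde Z_i^T$, with bounded coefficients. We may therefore work on a $\mathcal C$-measurable event, of probability tending to one, on which

$$|\boldsymbol\delta_n|\le n^{-\kappa/3},\qquad\frac1n\sum_in_i|\tilde Z_i|^2(|\tilde Z_i|^2+|\mathbf e_i|^2)\le\log n,\qquad\Omega_n(v)\ge cI_s\ \text{ for all }v.\tag{A.3}$$

Put $\tilde{\mathbf e}_i=\mathbf e_i-\mathbf B_n\tilde Z_i$. The residual at $\theta+\boldsymbol\delta_n$ is $\tilde r_{ij}=X_{ij}^T\tilde{\mathbf e}_i+\varepsilon_{ij}$. The normal equations give $\sum_in_i\tilde{\mathbf e}_i\tilde Z_i^T=0$, and $\Gamma_{ij}$ is linear in $\tilde Z_i$. Consequently,

$$\sum_{i,j}E(\Gamma_{ij}\tilde r_{ij}\mid\mathcal C,U_{ij}=v)=0\quad\text{for all }v.\tag{A.4}$$

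**Lemma 1.** *Suppose that, given a $\sigma$-field $\mathcal G$, the collections of random functions $\xi_{ij}(t)$ from different blocks are independent. Suppose that $|\xi_{ij}(t)|\le B_1$, with $B_1\ge1$, and that $n^{-1}\sum_{i,j}E\{\xi_{ij}(t)^2\mid\mathcal G\}\le B_2^2$. Let $t$ range either over at most $n^C$ points, or over a set of fixed dimension and diameter at most $n^C$ on which each $\xi_{ij}$ is $n^C$-Lipschitz. Then*

$$\sup_t\Big|\frac1n\sum_{i,j}[\xi_{ij}(t)-E\{\xi_{ij}(t)\mid\mathcal G\}]\Big|\preceq\frac{B_2}{\sqrt n}+\frac{B_1}n.$$

*Proof.* The block sums are bounded by $2NB_1$, and their conditional variances add up to at most $2NnB_2^2$. Apply Bernstein's inequality and a union bound on a net of polynomial size, chosen so that the discretization error is at most $1/n$. □

We apply the lemma entrywise to vectors and matrices. Its hypotheses need only hold on a $\mathcal G$-measurable event of probability tending to one.

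**Lemma 2.** *Let $\Delta_l=\tilde\theta_l-\theta-\boldsymbol\delta_n$. Then*

$$\sup_{[0,1]}|\Delta_l|\preceq\lambda^2\eta_n,\qquad\sup_{[a,b]}|K_{h_1}*\Delta_l|\preceq\lambda^{-c}\eta_n.$$

*Proof.* Choose a linear function $\vartheta_t$ within $h_0^\gamma\log n\le\lambda^{-\gamma}\eta_n\log n$ of $\theta+\boldsymbol\delta_n$ on $I_t$. Let $v_t$ be the midpoint of $I_t$, and put $\Pi_t(v)=(1,(v-v_t)/h_0)\otimes I_s$. For $U_{ij}\in I_t$ let $W_{ij}=\Pi_t(U_{ij})^T\Gamma_{ij}$. Define

$$\hat P_t=\frac2{nh_0}\sum W_{ij}W_{ij}^T,\qquad\hat p_t=\frac2{nh_0}\sum W_{ij}\{y_{ij}-\Gamma_{ij}^T\vartheta_t(U_{ij})\},$$

where the sums run over $(i,j)\in\mathcal H_l$ with $U_{ij}\in I_t$ and $y_{ij}^\sharp\le(nh_1)^{1/2}$. When $\hat P_t$ is invertible, $\tilde\theta_l-\vartheta_t=\Pi_t\hat P_t^{-1}\hat p_t$ on $I_t$. Let $P_t$ and $p_t$ be the means given $\mathcal C$, so that the coins are averaged out.

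The summands are bounded by $Cy_{ij}^\sharp\log n$. By (A.3) and condition (3),

$$n^{-1}\sum_{i,j}E\{(y_{ij}^\sharp)^2\mid\mathcal C,U_{ij}=v\}\le C\log^3n.$$

Removing the restriction on $y^\sharp_{ij}$ therefore changes $P_t$ and $p_t$ by an amount $\preceq(nh_1)^{-1/2}=\lambda^{-1/2}\eta_n$. Without the restriction, $P_t\ge cI$ by (A.3), and $|p_t|\preceq h_0^\gamma$ by (A.4). Thus $P_t\ge cI$ and $|p_t|\preceq\lambda^{-c}\eta_n$.

Lemma 1, with $B_1\preceq(nh_1)^{1/2}/h_0$ and $B_2^2\preceq1/h_0$, gives

$$|\hat P_t-P_t|+|\hat p_t-p_t|\preceq\lambda^{3/2}\eta_n.$$

This proves the first claim. It also shows that, on $I_t$, $\Delta_l$ differs from $\Pi_tP_t^{-1}(\hat p_t-p_t)$ by an amount $\preceq\lambda^3\eta_n^2+\lambda^{-c}\eta_n$.

The convolution of this leading term with $K_{h_1}$ is

$$\sum_t\Big\{\int_{I_t}K_{h_1}(u-v)\Pi_t(v)\,dv\Big\}P_t^{-1}(\hat p_t-p_t).$$

The weights in braces are $O(h_0/h_1)$, and $O(h_1/h_0)$ of them are nonzero. Lemma 1, now with $B_1\preceq(nh_1)^{1/2}/h_1$ and $B_2^2\preceq1/h_1$, shows that the sum is $\preceq(nh_1)^{-1/2}$. □

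By the choice of $D$, for any functions $\vartheta$ and $\vartheta'$,

$$\begin{aligned}&|\Phi_{ij}[\vartheta]|+|\dot\Phi_{ij}[\vartheta]\Gamma_{ij}^T|\preceq1,\\&|\Phi_{ij}[\vartheta]-\Phi_{ij}[\vartheta']|+|(\dot\Phi_{ij}[\vartheta]-\dot\Phi_{ij}[\vartheta'])\Gamma_{ij}^T|\preceq\sup|\vartheta-\vartheta'|.\end{aligned}\tag{A.5}$$

The second bound also holds if only some of the residuals are changed. Write $\Phi_{ij}=\Phi_{ij}[\theta]$, $G_{ij}=\dot\Phi_{ij}[\theta]\Gamma_{ij}^T$ and $\Phi_{ij}^*=\Phi_{ij}[\theta+\boldsymbol\delta_n]$. None of these involves the variables $U$. Define

$$\chi(x)=\frac1n\sum_{i,j}E(\Phi_{ij}\mid X_{ij}=x),\qquad\chi_{ij}^*(x)=E(\Phi_{ij}^*\mid\mathcal C,X_{ij}=x),\qquad\chi^*=\frac1n\sum_{i,j}\chi^*_{ij}.$$

**Lemma 3.** *We have $\|\hat\chi_l-\chi^*\|_2\preceq n^{-1/4}+\lambda^2\eta_n$ and $\|\chi^*-\chi\|_2\preceq n^{-c}$.*

*Proof.* Consider the $d$th component, and suppress $d$. Given $\mathcal C$ and $X_{ij}=x$, the argument of the cosine in $\Phi_{ij}^*$ is $(\boldsymbol\tau_x+\tau_r\tilde{\mathbf e}_i)^Tx$ plus a random phase that does not involve $x$. Here $\boldsymbol\tau_x$ and $\tau_r$ are the coefficients of $x_1$ and $r_1$. By (A.3), the frequency has norm at most $n$ for large $n$. Hence $\chi_{ij}^*$ is a function (2.1) multiplied by a number in $[0,1]$. As $\mathcal B_d$ is convex and contains zero, $\chi^*\in\mathcal B_d$.

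Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ refer to the sum $(2/n)\sum_{\mathcal H_l}$. For $\xi$ and $\xi'$ of the form (2.1), both

$$\langle\Phi^*-\chi^*,\xi\rangle_n\qquad\text{and}\qquad\langle\xi,\xi'\rangle_n-E\xi(X)\xi'(X)$$

have mean zero given $\mathcal C$. By Lemma 1 their absolute values are uniformly $\preceq n^{-1/2}$. By linearity in $\xi$ and in $\xi'$, this extends to $\mathcal B_d$.

The least squares property, (A.5) and Lemma 2 now give

$$\|\hat\chi_l-\chi^*\|_n^2\le2\langle\Phi[\tilde\theta_l]-\chi^*,\hat\chi_l-\chi^*\rangle_n\preceq n^{-1/2}+\lambda^2\eta_n\|\hat\chi_l-\chi^*\|_n.$$

Solving this inequality and passing from $\|\cdot\|_n^2$ to $\|\cdot\|_2^2$ proves the first claim.

Replacing $\Phi^*_{ij}$ by $\Phi_{ij}$ changes $\chi^*$ by an amount $\preceq|\boldsymbol\delta_n|$. At each $x$, the resulting function has mean $\chi(x)$ and variance at most $\sum_in_i^2/n^2\le n^{-\kappa}$. Integration in $x$ and Markov's inequality prove the second claim. □

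Under condition (6), $S_k=E\{\psi(\varepsilon_1)\mid\mathbf x,\mathbf r\}$. Integration by parts in $\varepsilon_1$ gives

$$E(\dot\phi\mid Z,\mathbf x)=E(\phi S_k\mid Z,\mathbf x)\tag{A.6}$$

for every square integrable $\phi(Z,\mathbf x,\mathbf r)$ whose derivative in $r_1$ is bounded and continuous in $r_1$.

**Lemma 4.** *The functions $J_k^L$ are Lipschitz uniformly in $k$, satisfy $J_1^L\ge J^W\ge cI_s$, and increase uniformly to $\sigma^{-2}\Omega$. Under condition (6), the $J_k$ are Lipschitz uniformly in $k$ and increase uniformly to $I_g\Omega$. Moreover $J_k\ge J_k^L$, and if $\varepsilon$ is not normal, then $J_k\ge J_k^L+cI_s$ for all $k$.*

*Proof.* Consider an infinite cluster, and condition on $X_1=x$. The sequence $S_k$ is a martingale. Since $EXX^T$ is positive definite, the strong law of large numbers recovers $\mathbf e$ from $(X_j,r_j)_{j\ge2}$. Hence $\varepsilon_1$ is measurable with respect to the whole sequence, and $S_k\to\psi(\varepsilon_1)$ in $L^2$. It follows that $E(S_k^2\mid X_1=x)$ increases to $I_g$.

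The Lipschitz property now follows from (A.1), and uniform convergence from Dini's theorem applied to the trace. The same conclusions hold for $J_k^L$, because it equals $J_k$ computed for normal laws with the same $\sigma^2$ and $\Sigma$. Also

$$J_1^L(u)=E\{\Gamma\Gamma^T/(\sigma^2+X^T\Sigma X)\mid U=u\}\ge J^W(u)$$

by the matrix Cauchy–Schwarz inequality, and $J^W\ge cI_s$ by condition (3).

Let $v_{11}>0$ be the first diagonal entry of $(\sigma^2I_k+\mathbf x\Sigma\mathbf x^T)^{-1}$. By (A.6), $E(S_kS_k^L\mid\mathbf x)=v_{11}=E\{(S_k^L)^2\mid\mathbf x\}$. Therefore

$$J_k(u)-J_k^L(u)=E\{(S_k-S_k^L)^2\Gamma_1\Gamma_1^T\mid U_1=u\}\ge0.$$

Suppose that $S_k=S_k^L$ almost surely for some value of $\mathbf x$. Apply (A.6) to $\cos(tS_k^L)$ and $\sin(tS_k^L)$. The characteristic function $\xi$ of $S_k^L$ then satisfies $\dot\xi(t)=-v_{11}t\xi(t)$, so $S_k^L$ is normal. It is the sum of $v_{11}\varepsilon_1$ and an independent variable, and so $\varepsilon_1$ is normal by Cramér's decomposition theorem.

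For non-normal $\varepsilon$, each $J_k-J_k^L$ is thus continuous and positive definite on $[0,1]$. So is the uniform limit $(I_g-\sigma^{-2})\Omega$, because $I_g-\sigma^{-2}=E\{\psi(\varepsilon)-\varepsilon/\sigma^2\}^2>0$. This gives a common lower bound. □

Put $\Psi_{ij}=\Phi_{ij}-\chi(X_{ij})+\zeta_{ij}/\log n$, and define

$$A(u)=\frac1n\sum_{i,j}E\{G_{ij}f(u|X_{ij})\},\qquad V(u)=\frac1n\sum_{i,j}E\{\Psi_{ij}\Psi_{ij}^Tf(u|X_{ij})\},\qquad F=A^TV^{-1}A.$$

The norms and Lipschitz constants of $A$ and $V$ are $\preceq1$, and $V\ge I_D/\log^2n$.

**Lemma 5.** *Uniformly on $[0,1]$, $F\ge f\bar J^L-o(1)I_s$. Under condition (6), $f\bar J-o(1)I_s\le F\le f\bar J$.*

*Proof.* For a unit vector $\mathbf a$,

$$\mathbf a^TF\mathbf a=\max_{\mathbf b\in\mathbb R^D}(2\mathbf b^TA\mathbf a-\mathbf b^TV\mathbf b).\tag{A.7}$$

Under condition (6), apply (A.6) to $\mathbf b^T\Psi_{ij}$, with $\zeta_{ij}$ held fixed and unit $j$ listed first in its cluster. The inequality $2xy-x^2\le y^2$ then gives $F\le f\bar J$.

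We prove the two lower bounds together. Let $(S_k,J_k)$ stand either for the true pair or for $(S_k^L,J_k^L)$, and put $S_0=0$. The definition of $\chi$ implies

$$V(u)\le\frac1n\sum_{i,j}E\{\Phi_{ij}\Phi_{ij}^Tf(u|X_{ij})\}+\frac{I_D}{\log^2n}.\tag{A.8}$$

Define $\mathcal L(\phi;u,\mathbf a)=E(2\dot\phi\,\Gamma_1^T\mathbf a-\phi^2\mid U_1=u)$.

Under any probability law, a smooth $\phi$ with $\phi,\dot\phi\in L^2$ can be approximated in $L^2$, together with $\dot\phi$, by linear combinations of test functions. To see this, multiply $\phi$ by a smooth cutoff and extend the product periodically, with period a large integer multiple of $2\pi$. Then truncate its Fourier series and take $R$ large. In particular, these combinations are dense in $L^2$.

Fix $\epsilon>0$. By Lemma 4, choose $k_0$ with $J_k\le J_{k_0}+\epsilon I_s$ for all $k$. Fix $(u,\mathbf a)$. For $k\le k_0$, choose a combination $\phi^{(k)}$ of test functions of order $k$ that is close to $(S_k-S_{k-1})\Gamma_1^T\mathbf a$ in $L^2$, given $U_1=u$. In the linear case, approximate the derivative as well. If the approximations are close enough, then

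$$\mathcal L(\phi^{(1)}+\dots+\phi^{(k)};u,\mathbf a)>\mathbf a^TJ_k(u)\mathbf a-\epsilon,\qquad k\le k_0.\tag{A.9}$$

In the linear case, this holds because $\mathcal L(S_k^L\Gamma_1^T\mathbf a;u,\mathbf a)=\mathbf a^TJ_k^L\mathbf a$. For the true score, it holds because (A.6) gives

$$\mathcal L(\phi;u,\mathbf a)=\mathbf a^TJ_k\mathbf a-E\{(\phi-S_k\Gamma_1^T\mathbf a)^2\mid U_1=u\}.$$

Both sides of (A.9) are continuous in $(u,\mathbf a)$. By compactness, finitely many choices of $(\phi^{(k)})_{k\le k_0}$ serve all $(u,\mathbf a)$. Since $D\to\infty$, each choice eventually corresponds to a vector $\mathbf b$ of fixed norm, for which $\mathbf b^T\Phi_{ij}=\sum_{k\le\min(n_i,k_0)}\phi^{(k)}$. Now (A.7)–(A.9) give $\mathbf a^TF\mathbf a\ge f(\mathbf a^T\bar J\mathbf a-2\epsilon)-o(1)$ uniformly. □

It follows that $F^{-1}$ is bounded for large $n$. Let $M=F^{-1}A^TV^{-1}$, so that $MA=I_s$ and $MVM^T=F^{-1}$. Define

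$$Q(u)=\frac1n\sum_{i,j}\big[K_h(U_{ij}-u)\Psi_{ij}-E\{K_h(U_{ij}-u)\Psi_{ij}\mid\mathcal C\}\big].$$

Lemma 1 gives $|Q|\preceq\eta_n$.

**Lemma 6.** *Uniformly on $[a,b]$,*

$$|\hat F-F|\preceq n^{-c},\qquad|\hat\theta-\theta_h-\boldsymbol\delta_n-MQ|\preceq\lambda^{-c}\eta_n.$$

*Proof.* Let $A_l(v)=(2/n)\sum_{\mathcal H_l}E\{G_{ij}f(v|X_{ij})\mid\mathcal C\}$, and define $V_l$ in the same way from $\Psi_{ij}\Psi_{ij}^T$. These are sums of independent cluster contributions of size at most $(n_i/n)\log^Cn$, and their means are $A$ and $V$. Hoeffding's inequality on a grid, together with (A.1), gives

$$|A_l-A|+|V_l-V|\preceq n^{-c}\quad\text{on }[0,1].\tag{A.10}$$

We treat the sums over $\mathcal H_1$; those over $\mathcal H_2$ are symmetric. Let $\mathcal G$ be generated by $\mathcal C$, the coins and all variables of the units in $\mathcal H_2$. Given $\mathcal G$, the functions $\tilde\theta_2$ and $\hat\chi_2$ are fixed. The blocks in $\mathcal H_1$ are independent and have the same laws as given $\mathcal C$. By (A.1), (A.5) and Lemmas 2 and 3,

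$$|\hat G_{ij}-G_{ij}|\preceq n^{-c},\qquad E(|\hat\Psi_{ij}-\Psi_{ij}|\mid\mathcal G,U_{ij}=v)\preceq n^{-c},\qquad|\hat\Psi_{ij}|+|\Psi_{ij}|\preceq1.\tag{A.11}$$

By (A.10) and (A.11), the contributions of $\mathcal H_1$ to $\hat A$ and $\hat V$ have conditional means that differ from $A/2$ and $V/2$ by an amount $\preceq n^{-c}$. Their fluctuations are $\preceq\eta_n$ by Lemma 1. Adding the two halves, and writing $\hat M=\hat F^{-1}\hat A^T\hat V^{-1}$, we obtain

$$|\hat A-A|+|\hat V-V|+|\hat F-F|+|\hat M-M|\preceq n^{-c}.\tag{A.12}$$

Let $\hat Q_1$ and $Q_1$ be the contributions of $\mathcal H_1$ to $\hat Q$ and $Q$. Apply Lemma 1 to $K_h(U_{ij}-u)(\hat\Psi_{ij}-\Psi_{ij})$ and to $K_{h_1}(U_{ij}-u)\hat\Psi_{ij}$. By (A.11),

$$|\hat Q_1-E(\hat Q_1\mid\mathcal G)-Q_1|\preceq n^{-c}\eta_n+\eta_n^2+(nh_1)^{-1/2}\preceq\lambda^{-c}\eta_n.\tag{A.13}$$

It remains to compute $E(\hat Q_1\mid\mathcal G)$. Let $\Phi_{ij}^\circ$ be $\Phi_{ij}[\tilde\theta_2]$ with the residual of unit $(i,j)$ alone replaced by $\tilde r_{ij}$. A Taylor expansion in this residual gives

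$$|\Phi_{ij}[\tilde\theta_2]-\Phi_{ij}^\circ+G_{ij}\Delta_2(U_{ij})|\preceq\sup|\Delta_2|\,(\sup|\Delta_2|+|\boldsymbol\delta_n|)\preceq n^{-c}\eta_n.$$

The vector $\Phi_{ij}^\circ$ does not involve $U_{ij}$. Thus, up to an error $\preceq n^{-c}\eta_n$,

$$E\{\hat Q_1(u)\mid\mathcal G\}=\int(K_h-K_{h_1})(v-u)\Big[E_X\{\xi(X)f(v|X)\}-\tfrac12A_1(v)\Delta_2(v)\Big]dv,\tag{A.14}$$

where $E_X$ integrates over $X$ only and

$$\xi(x)=\frac1n\sum_{\mathcal H_1}\{E(\Phi_{ij}^\circ\mid\mathcal G,X_{ij}=x)-\hat\chi_2(x)\}.$$

By (A.5) and Lemma 2, $\xi$ differs by an amount $\preceq\lambda^2\eta_n$ from

$$\frac1n\sum_{\mathcal H_1}(\chi_{ij}^*-\chi^*)+\frac{|\mathcal H_1|}n(\chi^*-\hat\chi_2).$$

Given $\mathcal C$, each component of the first sum has mean zero and variance at most $CN/n$ at every $x$. Lemma 3 therefore gives $\|\xi\|_2\preceq n^{-1/4}+\lambda^2\eta_n$. Since $K_h-K_{h_1}$ integrates to zero, (A.1) bounds the first part of (A.14) by

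$$Ch_1\|\xi\|_2\preceq\lambda h(n^{-1/4}+\lambda^2\eta_n)\preceq n^{-c}\eta_n.$$

The last step uses $hn^{-1/4}/\eta_n=n^{1/4-3\rho/2}\le n^{-1/20}$.

By (A.10) and Lemma 2, the second part of (A.14) equals $-\tfrac12A(u)(K_h*\Delta_2)(u)$ up to an error $\preceq\lambda^{-c}\eta_n$. Put $\bar\Delta=(\Delta_1+\Delta_2)/2$. Adding the two halves and using (A.13), we get

$$|\hat Q-Q+A\,(K_h*\bar\Delta)|\preceq\lambda^{-c}\eta_n.$$

In particular $|\hat Q|\preceq\lambda^2\eta_n$, so (A.12) allows us to replace $\hat M$ by $M$ in (2.2). Finally, $K_h*\tilde\theta=\theta_h+\boldsymbol\delta_n+K_h*\bar\Delta$ and $MA=I_s$, so the pilot error cancels. □

The next lemma collects three known results.

**Lemma 7.** *(i) Let $Y$ be a sum of $n'\ge4$ independent centered vectors in $\mathbb R^d$, $d\ge3$, whose entries are bounded by $B$. Suppose that every coordinate of $Y$ has variance in $[1/2,2]$. Let $Y'$ be centered Gaussian with the same covariance. Then the probabilities of any rectangle under $Y$ and $Y'$ differ by at most $C\{B^2\log^7(dn')\}^{1/6}$.*

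*(ii) Let two centered Gaussian vectors in $\mathbb R^d$, $d\ge2$, have covariance matrices whose entries differ by at most $\epsilon$, and let one have unit variances. Then the Kolmogorov distance between their maxima is at most $C\epsilon^{1/3}\{1\vee\log(d/\epsilon)\}^{2/3}$.*

*(iii) Let $\mathbb G$ be a centered stationary Gaussian process with compactly supported covariance $\varrho(t)=1-\lambda_2t^2/2+o(t^2)$, where $\lambda_2>0$. With $L=(2\log T)^{1/2}$ and $T\to\infty$,*

$$P\Big[L\Big\{\sup_{[0,T]}|\mathbb G|-L-L^{-1}\log\frac{\lambda_2^{1/2}}{2\pi}\Big\}\le x\Big]\to\exp(-2e^{-x}).$$

Part (i) is the bounded case of Proposition 2.1 in [9]. Part (ii) is Theorem 2 in [8]. For (iii), see Theorem 8.2.7 and Section 11.1 of [12].

**Lemma 8.** *Let $p=\prod_jp_j$ and $p'=\prod_jp'_j$ be product densities. Put $\Lambda_j=\log(p_j/p'_j)$ and*

$$H_j^2=\int(\sqrt{p_j}-\sqrt{p'_j})^2,\qquad R_j=\int(\sqrt{p_j}-\sqrt{p'_j})^2\min(1,|\Lambda_j|).$$

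*If $H_j^2\le1$ for all $j$, then*

$$-\log\int\min(p,p')\le-\sum_j\log(1-H_j^2/2)+C\Big(\sum_jH_j^2\Big)^{1/2}+C\sum_jR_j.$$

*Proof.* Let $E^\circ$ denote expectation under the product of the densities $(p_jp'_j)^{1/2}/(1-H_j^2/2)$. Since $\min(p,p')=(pp')^{1/2}\exp(-|\sum_j\Lambda_j|/2)$, Jensen's inequality bounds the left side by

$$-\sum_j\log(1-H_j^2/2)+\tfrac12E^\circ\Big|\sum_j\Lambda_j\Big|.$$

Where both densities are positive, $(\sqrt{p_j}-\sqrt{p_j'})^2=4(p_jp'_j)^{1/2}\sinh^2(\Lambda_j/4)$. Hence $E^\circ\Lambda_j^2\le8H_j^2$.

On the same set, $p_j-p'_j=2(p_jp'_j)^{1/2}\sinh(\Lambda_j/2)$. Outside it, $|p_j-p'_j|$ equals the integrand of $R_j$. Using $\int(p_j-p'_j)=0$ and the inequality

$$|x-2\sinh(x/2)|\le C\sinh^2(x/4)\min(1,|x|),$$

we get $|E^\circ\Lambda_j|\le CR_j$. The result follows from the independence of the $\Lambda_j$ under $E^\circ$. □

**Proof of Theorem 1.** Put $\mathbf b(u)=M(u)^T\ell/\{\ell^TF(u)^{-1}\ell\}^{1/2}$ and $Y_n(u)=(nh/\nu_0)^{1/2}\mathbf b(u)^TQ(u)$. Then $\mathbf b^TV\mathbf b=1$, and the norm and Lipschitz constant of $\mathbf b$ are $\preceq1$. Since $|F|\preceq1$, Lemma 6 gives

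$$\sup_{[a,b]}|\mathcal T_n-Y_n|\preceq\lambda^{-c},\qquad\eta_n/\widehat{\rm se}\preceq1.\tag{A.15}$$

Given $\mathcal C$, $Y_n$ is a sum of independent centered block contributions, each bounded by $\eta_n\log^Cn$.

In its conditional covariance, products of means and products of distinct units in a block contribute a total $\preceq h$. Indeed, there are $O(Nn)$ such terms, each is $\preceq1$ because the $U_{ij}$ are independent with bounded density, and they are multiplied by $h/(n\nu_0)$. The remaining terms add up to

$$\frac h{\nu_0}\int K_h(v-u)K_h(v-u')\,\mathbf b(u)^T\frac{V_1(v)+V_2(v)}2\,\mathbf b(u')\,dv.$$

The integrand vanishes unless $u$ and $u'$ are within $h$ of $v$. With $\varrho=K*K/\nu_0$, (A.10) therefore yields

$$\sup_{u,u'}\big|\operatorname{cov}\{Y_n(u),Y_n(u')\mid\mathcal C\}-\varrho\{(u-u')/h\}\big|\preceq n^{-c}.\tag{A.16}$$

The Lindeberg theorem, applied conditionally on $\mathcal C$, and (A.15) complete the proof. □

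**Proof of Theorem 2.** Let $\mathbb G$ have covariance $\varrho=K*K/\nu_0$. It satisfies the assumptions of Lemma 7(iii) with $\lambda_2=\int\dot K^2/\nu_0$.

Take a grid in $[a,b]$ with mesh of order $n^{-3}$. Conditionally on $\mathcal C$, apply Lemma 7(i) and (ii) to the vector of values $\pm Y_n(u)$ on the grid. By (A.16) and the bound on the block contributions, the Kolmogorov distance between the grid maxima of $|Y_n(u)|$ and $|\mathbb G(u/h)|$ tends to zero.

The Lipschitz constant of $Y_n$ is $\preceq(nh)^{1/2}h^{-2}\le n^2$, so its discretization error is $\preceq1/n$. The process $\mathbb G$ has an absolutely continuous version with $E\int_{a/h}^{b/h}\dot{\mathbb G}^2\le Cn$. The mesh on this scale is $O(n^{-2})$, so by the Cauchy–Schwarz inequality its discretization error is $O_P(n^{-1/2})$.

These errors and the one in (A.15) are $o_P(1/L_n)$. Lemma 7(iii), with $T=(b-a)/h$, gives the result. □

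**Proof of Theorem 3.** Combine Lemmas 4 and 5 with the first assertion of Lemma 6. □

**Proof of Theorem 4.** We use many disjoint perturbations with unknown signs, as Korostelev [11] did for independent Gaussian errors. To separate the signs in the presence of clusters, we reveal some of the random effects.

*Step 1: the perturbations.* Fix a small $\epsilon'>0$. Choose a twice continuously differentiable $\tilde K$, supported in $(-1,1)$, with $\int\tilde KK=1$ and $\int\tilde K^2\le(1+\epsilon')/\nu_0$. By Lemma 4, choose $k_0$ such that $I_g\Omega\le J_k+\epsilon'I_s$ for $k>k_0$.

Take $m_n=\lfloor1/(h\log n)\rfloor$ disjoint intervals $\mathcal U_t=(u_t-h,u_t+h)$ in $[a,b]$. Their union $\mathcal U$ has length at most $2/\log n$. Let $x_n=(1-\epsilon/2)L_n$. For $\varsigma\in\{-1,1\}^{m_n}$ put

$$\theta^\varsigma(v)=\sum_t\varsigma_t\mathbf a_t\tilde K\Big(\frac{v-u_t}h\Big),\qquad\mathbf a_t=x_n{\rm se}_n(u_t)\frac{\bar J(u_t)^{-1}\ell}{\ell^T\bar J(u_t)^{-1}\ell}.$$

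Then $|\mathbf a_t|\le Cx_n\eta_n$, and

$$\ell^T\theta_h^\varsigma(u_t)=\varsigma_tx_n{\rm se}_n(u_t),\qquad nhf(u_t)\,\mathbf a_t^T\bar J(u_t)\mathbf a_t=\nu_0x_n^2.\tag{A.17}$$

On an interval $I$, the function $\theta^\varsigma$ is within $Cx_nh^\gamma\min(1,|I|^2/h^2)\le Cx_n|I|^\gamma$ of a linear function. So $\theta^\varsigma\in\Theta_n$ for large $n$.

On the event in (i), the signs of the $\check\theta_n(u_t)$ recover $\varsigma$. It suffices to show that, for uniformly distributed $\varsigma$, the probability of recovering $\varsigma$ by any rule tends to zero.

*Step 2: a more informative experiment.* Condition on all covariates. Reveal $\mathbf e_i$ whenever $n_i>k_0$ or at least two of the $U_{ij}$ lie in $\mathcal U$. The data now consist of independent pieces: the revealed $\mathbf e_i$, the scalars $y_{ij}-X_{ij}^T\mathbf e_i$ in the revealed clusters, and the response vectors of the other clusters.

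A unit with $U_{ij}\in\mathcal U_t$ shifts one coordinate of one piece by $\varsigma_t\mu_{ij}$, where $\mu_{ij}=\Gamma_{ij}^T\mathbf a_t\tilde K\{(U_{ij}-u_t)/h\}$. No piece is shifted by two units. The likelihood is therefore proportional to a product $\prod_tp_{t,\varsigma_t}$. The conditional probability of recovery is at most

$$\prod_t\tfrac12\int\max(p_{t,1},p_{t,-1})=\prod_t(1-\pi_t/2),\qquad\pi_t=\int\min(p_{t,1},p_{t,-1}).\tag{A.18}$$

*Step 3: the information about one sign.* Let $\iota_{ij}\le I_g$ be the Fisher information for the shift caused by unit $(i,j)$. It equals $I_g$ in a revealed cluster. Otherwise it equals $E(S_{n_i}^2\mid\mathbf x)$, evaluated at the covariates of cluster $i$ with unit $j$ listed first. Put $\mathcal I_t=\sum_{U_{ij}\in\mathcal U_t}\mu_{ij}^2\iota_{ij}$.

If $n_i\le k_0$, the event that another unit of the cluster falls in $\mathcal U$ is independent of $(\Gamma_{ij},U_{ij})$ and has probability $O(k_0/\log n)$. The choice of $k_0$, Lemma 4 and (A.17) give, for large $n$,

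$$E\mathcal I_t\le n\int\tilde K^2\Big(\frac{v-u_t}h\Big)\mathbf a_t^T\{\bar J(v)+2\epsilon'I_s\}\mathbf a_tf(v)\,dv\le(1+C\epsilon')x_n^2,$$

where $C$ does not depend on $\epsilon'$. By the independence of clusters and conditions (3) and (5),

$$\operatorname{var}\mathcal I_t=O\Big\{x_n^4\eta_n^4\sum_i(n_ih+n_i^2h^2)\Big\}=o(1),\qquad E\sum_{U_{ij}\in\mathcal U_t}\mu_{ij}^4=O(x_n^4\eta_n^2)=o(1).$$

Let $H_{ij}^2$ and $R_{ij}$ be the quantities of Lemma 8 for the shifts $\pm\mu_{ij}$. If a piece has density $p$ and score $S$ in the shifted coordinate, then $\sqrt p$ has $L^2$ derivative $-S\sqrt p/2$ in that coordinate. Hence $H_{ij}^2\le\mu_{ij}^2\iota_{ij}$. For each $t$, with probability tending to one uniformly in $t$, the $H_{ij}^2$ are therefore all small and

$$-\sum_{U_{ij}\in\mathcal U_t}\log(1-H_{ij}^2/2)\le(1+C\epsilon')x_n^2/2.\tag{A.19}$$

*Step 4: the remainder.* For a fixed piece and shifts $\pm\mu$ with $\mu\to0$, the shifted densities $p_\pm$ tend to $p$ in $L^1$. Also $(\sqrt{p_+}-\sqrt{p_-})^2/\mu^2\to S^2p$ in $L^1$. The corresponding remainder thus satisfies $R(\mu)/\mu^2\to0$ and $R(\mu)/\mu^2\le I_g$.

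Let $\bar R_{ij}$ be the supremum of $R(\mu)/\mu^2$ over $0<|\mu|\le Cx_n\eta_n(1+|\Gamma_{ij}|)$ and over the kinds of piece, at most two, that are possible for a cluster of size $n_i$. It is a bounded function of $Z_i$ and the covariates $X$ of the cluster, and it tends to zero pointwise. For each $n$ it has one of at most $k_0+1$ laws. Two applications of the Cauchy–Schwarz inequality and dominated convergence give

$$E(|\Gamma_{ij}|^2\bar R_{ij}\mid U_{ij}=v)\le C(E\bar R_{ij}^4)^{1/4}\to0$$

uniformly in $i$, $j$ and $v$. Hence $E\sum_{U_{ij}\in\mathcal U_t}R_{ij}=o(x_n^2)$, uniformly in $t$.

*Step 5: conclusion.* We have $x_n^2/2\sim(1-\epsilon/2)^2\log(1/h)$. If $\epsilon'$ is small enough, Lemma 8, (A.19) and Step 4 show that $P(\pi_t\ge h^{1-\epsilon/2})\to1$ uniformly in $t$. By Markov's inequality, this bound holds for at least half of the indices with probability tending to one. On that event, (A.18) is at most $\exp(-m_nh^{1-\epsilon/2}/4)$, which tends to zero. This proves (i).

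For (ii), use a single perturbation at $u$, with $x_n=1$. Steps 1–3 remain valid. By (A.19), the Hellinger affinity between the two laws of the data has lower limit at least $\exp\{-(1+C\epsilon')/2\}$.

Suppose that $t_n/{\rm se}_n(u)\to t_0<1$ along a subsequence. Then $\check\theta_n(u)/{\rm se}_n(u)$ has the limit laws $N(\pm1,t_0^2)$. Their affinity is $\exp\{-1/(2t_0^2)\}$, read as zero if $t_0=0$. Affinity does not decrease on passing to a statistic, and it is upper semicontinuous under weak convergence. Thus $t_0^{-2}\le1+C\epsilon'$, which is false for small $\epsilon'$. □

**Proof of Theorem 5.** In case (a), $\ell^T\boldsymbol\delta_n=0$. In case (b), (A.2) and (A.15) give $|\boldsymbol\delta_n|/\widehat{\rm se}\preceq n^{-c}$. In case (c), Theorem 3(ii) and Lemma 4 give $\sup_u\eta_n/\widehat{\rm se}(u)=O_P(1)$, so

$$L_n\sup_u\frac{|\boldsymbol\delta_n|}{\widehat{\rm se}(u)}=O_P\Big\{\Big(h\log n\sum_in_i^2/n\Big)^{1/2}\Big\}=o_P(1).$$

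In each case $\boldsymbol\delta_n$ may be deleted.

Now let $\theta$ have three continuous derivatives. The second difference in $\widehat{\rm bias}$ removes $\boldsymbol\delta_n$. Taylor's formula and Lemma 2 give

$$|\widehat{\rm bias}-\ell^T(\theta_h-\theta)|\preceq h^3+h^2h_*+(h/h_*)^2\lambda^2\eta_n\preceq n^{-c}\eta_n,$$

because $h^2\le\eta_n$ and $h/h_*\le n^{-2/35}$. By (A.15), this error is negligible in Theorems 1 and 2. □
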